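\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hH}{\hat H}
\allowdisplaybreaks

\begin{document}
\title{IOTS: Instance Optimal Thompson Sampling at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax optimality concerns the hardest bandit instance, and asymptotic optimality concerns an infinite horizon. Neither determines the regret that should be expected on a given instance at a given horizon $T$. We determine this regret for Gaussian rewards. When the gaps $\Delta_i$ are sorted in increasing order, its leading term is $\sum_i (2/\Delta_i)\log(T\Delta_i^2/i)$, where the sum omits the nearly optimal arms. We propose IOTS, a clipped Thompson sampling algorithm that does not know the horizon. For subGaussian rewards, its regret is at most this term plus a doubly logarithmic remainder, uniformly in the number of arms, the gaps and the horizon. IOTS is within a universal constant factor of an oracle that is told the horizon and a lower bound on every sorted gap. Conversely, any policy that has this property suffers, on every Gaussian instance, at least a constant fraction of the regret of IOTS, and at least the same leading term. Together these results form a finite-time Lai--Robbins theorem that holds for every instance.
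\end{abstract}

\section{Introduction}
In the stochastic $K$-armed bandit problem, an agent plays an arm $A_t\in[K]$ in each of $T\ge K\ge2$ rounds and observes its reward. The rewards of arm $i$ are i.i.d.\ and $1$-subGaussian with unknown mean $\mu_i$, and different arms are independent. For the analysis, we label the arms so that the gaps $\Delta_i=\max_j\mu_j-\mu_i$ satisfy $0=\Delta_1\le\Delta_2\le\dots\le\Delta_K$. The regret is
\[
R_\mu(T)=\EE\Big[\sum_{t=1}^T\Delta_{A_t}\Big].
\]
A policy is \emph{minimax optimal} if its regret is always $O(\sqrt{KT}+\sum_i\Delta_i)$ \cite{ACFS,AB}. It is \emph{asymptotically optimal} if on each fixed instance its regret is at most $(1+o(1))\sum_{\Delta_i>0}2\log T/\Delta_i$, which is the Lai--Robbins bound for Gaussian rewards \cite{LR}.

Thompson sampling (TS) \cite{Th} with Gaussian priors meets the second standard but not the first \cite{KKM,AG}. Jin, Xu, Shi, Xiao and Gu \cite{MOTS} obtained both by clipping the samples. They named \emph{instance optimality}, in the finite-time sense studied by Lattimore \cite{L15,L18}, as a next goal. This goal is much stronger. Two policies can meet both standards and still differ by a polynomial factor on a particular instance at a particular horizon. Also, the Lai--Robbins formula need not be correct even to first order once $K$ or the gaps vary with $T$.

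\medskip\noindent\textbf{Main Contributions.}
Define
\begin{equation}\label{eq:k}
k=\max\{j\in[K]:T\Delta_j^2\le j\},\qquad \eps_*=\sqrt{k/T},\qquad L_i=\log\frac{T\Delta_i^2}{i}\quad(i>k).
\end{equation}
Arms $i\le k$ are \emph{near}; they satisfy $\Delta_i\le\eps_*$. Arms $i>k$ are \emph{far}; they satisfy $\Delta_i>\eps_*$ and $L_i>0$. Let
\begin{equation}\label{eq:Phi}
\Psi=\sum_{i>k}\frac{2L_i}{\Delta_i},\qquad
\Gamma=\frac Tk\sum_{i\le k}\Delta_i+\sum_{i>k}\frac1{\Delta_i}+\sum_{i=1}^K\Delta_i,\qquad \Phi=\Psi+\Gamma .
\end{equation}
We prove the following for all $K$, $T$ and $\mu$, with universal constants.
\begin{itemize}
\item A TS type algorithm that does not know $T$, which we call IOTS, has regret at most $\Psi+O(\Gamma\log(e\Phi/\Gamma))=O(\Phi)$ (Theorem~\ref{thm:upper}).
\item For Gaussian rewards, we find the order of the minimax regret of an oracle that knows $T$ and a lower bound on each sorted gap. IOTS is \emph{adaptive}: it matches every such oracle up to a constant factor (Theorem~\ref{thm:oracle}).
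\item Every adaptive policy has regret $\Omega(\Phi)$, and regret at least $\Psi-O(\Gamma\log(e\Phi/\Gamma))$, on every Gaussian instance (Theorem~\ref{thm:lower}).
\end{itemize}
So IOTS is the best adaptive policy on every instance up to a constant factor. The factor is $1+o(1)$ whenever $\Phi/\Gamma\to\infty$, however $K$, $T$ and the gaps are scaled. To our knowledge, no algorithm of any type was known to attain the optimal leading term in this generality. Table~\ref{tab} compares the guarantees.

\medskip\noindent\textbf{Notations.}
A variable $X$ is $1$-subGaussian if $\EE e^{\lambda(X-\EE X)}\le e^{\lambda^2/2}$ for all $\lambda$. A Gaussian instance has rewards $\mathcal N(\mu_i,1)$. We write $N_i(t)$ for the number of pulls of arm $i$ before round $t$, and $\hmu_i(t)$ for their average reward. Let $x_+=\max\{x,0\}$, $\log^+x=(\log x)_+$ and $0^{-2}=\infty$. The letters $c,C$ denote positive universal constants, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. All policies begin by playing each arm once. Statements involving $\Phi/\Gamma$ exclude the trivial case in which every gap is zero.

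\begin{table}[ht]
\centering\small
\caption{Upper bounds for Gaussian rewards. The last column asks for regret $(1+o(1))\Psi$ uniformly in $K$ and the gaps. A dash means that the cited work does not establish the property.}\label{tab}
\begin{tabular}{lccccc}
\toprule
& Anytime & Minimax & Asymptotic & $O(\Phi)$ & Uniform leading term\\
\midrule
TS \cite{KKM,AG} & Yes & No & Yes & No & --\\
MOTS-$\mathcal J$ \cite{MOTS} & No & Yes & Yes & -- & --\\
ExpTS$^+$, $\epsilon$-TS \cite{ExpTS,epsTS} & Yes & Yes & Yes & -- & --\\
Ada-UCB \cite{L18} & No & Yes & Yes & Yes & --\\
IOTS (Theorem~\ref{thm:upper}) & Yes & Yes & Yes & Yes & Yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
The closest work is Lattimore's. He showed that the confidence level of an arm should depend on the number of arms that are about as good or better \cite{L15}. He gave an anytime version, at an additional cost of order $\log\log T/\Delta_i$ per arm \cite{L16}. His Ada-UCB algorithm \cite{L18} is minimax and asymptotically optimal for Gaussian rewards and a known horizon. Its finite-time bound has essentially the order $\Phi$, including the averaged term for near arms, with an unspecified leading constant. His lower bounds compare an instance with instances in which one arm is raised, as ours do, but they lose doubly logarithmic terms in $T$. The order of our upper bound is therefore due to Lattimore. We add the exact leading term uniformly over instances, a lower bound that matches on every instance, and the oracle characterization. We also obtain the upper bound with posterior sampling, subGaussian noise and an unknown horizon.

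For a fixed number of arms, Lai \cite{Lai} showed that $\log T$ should be replaced by $\log(T\Delta_i^2)$ when gaps are small; see also \cite{AO}. Garivier, M\'enard and Stoltz \cite{GMS} proved lower bounds for the initial linear phase of the regret and for its second-order term. Index policies that are both minimax and asymptotically optimal appear in \cite{MG,GHMS}, and TS type policies in \cite{MOTS,ExpTS,epsTS}. We take clipping from \cite{MOTS}. The device of charging rounds with low samples to pulls of the best arm is due to Agrawal and Goyal \cite{AG}.

The analogous question for best-arm identification is the gap-entropy conjecture of Chen and Li, which was recently resolved \cite{AKL,YZZ}. Sellke and Valiant \cite{SV} proved that TS is $2$-competitive with the Bayes optimal policy for the number of mistakes. Ji et al.\ \cite{Ji} studied minimax regret when the number of optimal arms is known. That is an upper bound on some gaps, whereas our oracle receives lower bounds.

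\section{Instance Optimal Thompson Sampling Algorithm}
\subsection{Thompson sampling with clipping}
A TS type algorithm draws an independent score $\theta_i(t)$ for each arm and plays the arm with the largest score. MOTS \cite{MOTS} draws a Gaussian with slightly inflated variance and clips it at the MOSS index \cite{AB}, whose confidence level is $\log^+(T/(KN_i(t)))$. This level treats all $K$ arms as competitors of arm $i$, including arms that are clearly worse.

\subsection{Clipping at an estimated hardness}
IOTS replaces $T$ by the current round, and replaces $KN_i(t)$ by
\begin{equation}\label{eq:H}
\hH_i(t)=\sum_{j=1}^K\min\Big\{N_i(t),\ N_j(t),\ \big(\hmu_i(t)-\hmu_j(t)\big)_+^{-2}\Big\}.
\end{equation}
Note that $N_i(t)\le\hH_i(t)<t$. The clipping threshold is
\begin{equation}\label{eq:tau}
\tau_i(t)=\hmu_i(t)+\sqrt{\frac{h(t/\hH_i(t))}{N_i(t)}},\qquad h(x)=2\log^+x+256\log(e+\log^+x).
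\end{equation}
Algorithm~\ref{alg} samples from the Gaussian posterior without inflating it. Only one arm changes in each round, so all the sums \eqref{eq:H} can be updated in $O(K)$ time.

\begin{algorithm}[ht]
\caption{Instance Optimal Thompson Sampling (IOTS)}\label{alg}
\begin{algorithmic}[1]
\STATE Play each arm once.
\FOR{$t=K+1,K+2,\dots$}
\STATE For each $i\in[K]$, draw $\tilde\theta_i(t)\sim\mathcal N(\hmu_i(t),1/N_i(t))$ independently.
\STATE Set $\theta_i(t)=\min\{\tilde\theta_i(t),\tau_i(t)\}$, with $\tau_i(t)$ given by \eqref{eq:tau}.
\STATE Play $A_t\in\arg\max_i\theta_i(t)$, breaking ties by a fixed rule.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first two entries of the minimum in \eqref{eq:H} follow Lattimore \cite{L16,L18}. By the time arm $i$ has about $\Delta_i^{-2}$ pulls, the better arms should have as many, so that $\hH_i(t)\gtrsim i/\Delta_i^2$. The third entry protects the best arm. If that arm is unlucky at first, worse arms collect many pulls, and these would lower its threshold later. With the third entry, we can bound $\hH_1(t)$ through a quantity that is independent of the rewards of arm $1$. This is what permits the coefficient $2$ in $h$.

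\section{Theoretical Analysis of IOTS}
\subsection{Regret of IOTS for subGaussian rewards}
\begin{theorem}[Finite-time upper bound]\label{thm:upper}
For every $1$-subGaussian instance and every $T\ge K$, IOTS satisfies
\begin{equation}\label{eq:upper}
R_\mu(T)\le\sum_{i>k}\frac{2L_i+C\log(e+L_i)}{\Delta_i}+C\,\frac Tk\sum_{i\le k}\Delta_i+\sum_{i=1}^K\Delta_i .
\end{equation}
In particular, $R_\mu(T)\le\Psi+C\Gamma\log(e\Phi/\Gamma)\lesssim\Phi$.
\end{theorem}

\begin{remark}
For $i>k$ we have $(1+2L_i)/\Delta_i=\sqrt{T/i}\,(1+2L_i)e^{-L_i/2}\le2\sqrt{T/i}$. Hence $\Phi\le5\sqrt{KT}+\sum_i\Delta_i$, and IOTS is minimax optimal. For a fixed instance and large $T$, the near arms are exactly the optimal arms. Then \eqref{eq:upper} gives $R_\mu(T)\le\sum_{\Delta_i>0}2\log T/\Delta_i+O(\log\log T)$, so IOTS is also asymptotically optimal.
\end{remark}

\subsection{Instance optimality for Gaussian rewards}
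For Gaussian instances, write $\nu\succeq\mu$ if, for every $j$, the $j$-th smallest gap of $\nu$ is at least the $j$-th smallest gap $\Delta_j$ of $\mu$. Let $\bar R^\pi_\nu(T)$ be the regret of a policy $\pi$ in rounds $K+1,\dots,T$, and define
\[
V_T(\mu)=\sum_{j=1}^K(1+\Delta_j)+\inf_\pi\sup_{\nu\succeq\mu}\bar R^\pi_\nu(T).
\]
The second term is the minimax regret of an oracle that knows $T$ and the lower bounds $\Delta_1,\dots,\Delta_K$. The first term is an allowance for the initial pulls.

For $M\ge1$, a policy is \emph{$M$-adaptive at horizon $T$} if $R_\mu(T)\le MV_T(\mu)$ on every Gaussian instance $\mu$. The policy may know $T$, may randomize, and need not treat the arms symmetrically. This is the usual statistical notion of adaptive minimaxity. Here it plays the role that consistency plays in \cite{LR}.

\begin{theorem}[Minimax regret for every gap profile]\label{thm:oracle}
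Let $\bar\Delta_j=\max\{\Delta_j,\sqrt{j/T}\}$. For every Gaussian instance and every $T\ge K$,
\[
V_T(\mu)\asymp\sum_{j=2}^K\bigg(\Delta_j+\frac{2+\log(T\bar\Delta_j^2/j)}{\bar\Delta_j}\bigg).
\]
Moreover, IOTS is $C$-adaptive at every horizon.
\end{theorem}

When all the lower bounds are zero, this is the rate $\sqrt{KT}$. The next theorem concerns individual instances rather than worst cases.

\begin{theorem}[Finite-time lower bound]\label{thm:lower}
If a policy is $M$-adaptive at horizon $T$, then on every Gaussian instance
\[
R_\mu(T)\ge cM^{-4}\Phi\qquad\text{and}\qquad R_\mu(T)\ge\Psi-C\Gamma\log(eM\Phi/\Gamma).
\]
\end{theorem}

Combining the three theorems gives our main conclusion.

\begin{corollary}[Instance optimality]
Let $\pi$ be $M$-adaptive at horizon $T$. On every Gaussian instance,
\[
R^{\rm IOTS}_\mu(T)\le\min\Big\{CM^4R^\pi_\mu(T),\ \ R^\pi_\mu(T)+C\Gamma\log(eM\Phi/\Gamma)\Big\}.
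\]
Along any sequence of triples $(K,T,\mu)$ with $\Phi/\Gamma\to\infty$, the regret of IOTS is $(1+o(1))\Psi$. Along the same sequence, every $M$-adaptive policy with $\log M=o(\Phi/\Gamma)$ has regret at least $(1-o(1))\Psi$.
\end{corollary}

\begin{remark}
The rank $i$ inside the logarithm matters at first order. Take $\Delta_i=i/K$ for $i\ge2$, and $T=K^2$. Then $\Gamma\sim K\log K$, and the optimal regret is $\Psi\sim K\log^2K$. Replacing $L_i$ by $\log T$, by $\log(T\Delta_i^2)$ or by $\log^+(T\Delta_i^2/K)$ would multiply this value by $4$, $2$ or $1/2$, respectively.
\end{remark}

\begin{remark}
The comparison class cannot be enlarged to all minimax optimal policies. Let $T\ge K^4$, and consider the means $(0,-T^{-1/2},-1,\dots,-1)$ together with the instance in which the first two arms are swapped. By the standard two-point bound, any policy has regret $\gtrsim\sqrt T$ on one of them. Let $a$ be the best arm of that instance, and run IOTS after adding $\sqrt{K/T}$ to the rewards of arm $a$. The shift costs $O(\sqrt{KT})$ on any instance, so this policy is minimax optimal. By Theorem~\ref{thm:upper}, its regret on the chosen instance is $O(\sqrt{T/K}\log K)$.
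\end{remark}

\section{Proof of the Regret Bound of IOTS}
This section proves Theorem~\ref{thm:upper}. The other theorems are proved in Appendix~\ref{app:thm}, and the lemmas in Appendix~\ref{app:lem}.

We draw an infinite sequence of rewards for each arm in advance, and let $\hmu_{i,n}$ be the average of the first $n$ rewards of arm $i$. We write $\PP_t$ for probability conditional on all these sequences and on the samples drawn before round $t$. From now on a \emph{round} means an integer $t$ with $K<t\le T$. Each value of $N_i(t)$ occurs in at most one round with $A_t=i$. The function $h$ satisfies
\begin{equation}\label{eq:h}
256+2\log^+x\le h(x)\lesssim1+\log^+x,\qquad h(xy)\le h(x)+97\log y\quad(y\ge1).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $S_n$ be the partial sums of i.i.d.\ centered $1$-subGaussian variables. Let $m,x>0$, $z\ge1$ and $b\ge0$ be real numbers.
\begin{enumerate}
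\item[(a)] $\PP(\exists n\le m:S_n\ge x)\le e^{-x^2/(2m)}$ and $\PP(\exists n\ge m:S_n\ge nx)\le e^{-mx^2/2}$. Also, $\EE\#\{n\ge1:S_n\ge nx\}\le2/x^2$.
\item[(b)] $\PP(\exists n\in(m,2m]:S_n\ge z\sqrt n)\le4z^2e^{-z^2/2}$.
\item[(c)] $\EE\#\{n\ge1:S_n/n+\sqrt{b/n}\ge x\}\le(b+12)/x^2$.
\end{enumerate}
\end{lemma}

We first bound $\hH_j(t)$ from above. For a far arm $l$, let $\sigma_l$ be the last $n$ with $\hmu_{l,n}>\mu_l+\Delta_l/2$, or $0$ if there is none. Put $s_l=\max\{\sigma_l,16/\Delta_l^2\}$. For real $m>0$, define
\[
F(m)=\sum_{l>k}m^{1/4}\min\{m,s_l\}^{3/4},\qquad U(m)=km+F(m).
\]
These random functions are independent of the rewards of arm $1$. For $a\ge1$,
\begin{equation}\label{eq:scale}
a^{1/4}F(m)\le F(am)\le aF(m),\qquad a^{1/4}U(m)\le U(am)\le aU(m).
\end{equation}

\begin{lemma}\label{lem:H}
(a) If $N_j(t)=n$ and $\hmu_j(t)\ge\mu_1-a/\sqrt n$ for some $a\ge1$, then $\hH_j(t)\le a^2U(n)$.

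(b) With $\gamma_r=2^r\eps_*$, we have $\sum_{r\ge0}\gamma_r\,\EE F(\gamma_r^{-2})\lesssim\sum_{l>k}1/\Delta_l$.
\end{lemma}

Call round $t$ \emph{$\eps$-low} if $\theta_j(t)<\mu_1-\eps$ for all $j$. The next lemma shows that there are few such rounds after a random initial period.

\begin{lemma}\label{lem:low}
For each $\eps>0$ there is a variable $Y_\eps\ge1$, depending only on the rewards of arm $1$, such that $\EE Y_\eps\lesssim1$ and, for all $y\ge1$,
\[
\EE\Big[\ind\{Y_\eps\le y\}\,\#\{\eps\text{-low rounds }t\ge Y_\eps U(\eps^{-2})\}\Big]\lesssim\eps^{-2}\log(e+\log y).
\]
\end{lemma}

To bound $\hH_i(t)$ from below, we show that an arm cannot run far ahead of many good arms. Call arm $j$ \emph{$m$-typical} if
\[
\hmu_{j,n}\ge\mu_j-\frac{5+\frac13\sqrt{\log^+(m/n)}}{\sqrt{\min\{n,m\}}}\qquad\text{for all }n\ge1.
\]
For a nonempty set $J$ of arms, let $E(J,m)$ be the event that at least half of $J$ is $m$-typical. Call round $t$ \emph{$(J,m)$-lagging} if at least $|J|/4$ arms $j\in J$ are $m$-typical and have $N_j(t)\le m$.

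\begin{lemma}\label{lem:lag}
(a) $\PP(E(J,m)^c)\le e^{-|J|/4}$.

(b) Let $i\ne1$, and suppose that $\Delta_j\le3/\sqrt m$ for all $j\in J$. Conditionally on the rewards of arm $1$, the expected number of $(J,m)$-lagging rounds $t\ge U(m)/17$ with $A_t=i$ is $O(m)$.
\end{lemma}

One consequence is that, after an initial period, each arm $i\neq1$ receives an expected share $O(1/k)$ of the rounds.

\begin{lemma}\label{lem:share}
Let $i\ne1$, and let $u\in(0,T]$ be a function of the rewards of arm $1$. The expected number of rounds $t$ with $F(8u/k)\le t\le u$ and $A_t=i$ is $O(\EE u/k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The initial pulls cost $\sum_i\Delta_i$. We bound the cost of the later pulls.

\medskip\noindent\textbf{Near arms.}
Apply Lemma~\ref{lem:share} with $u=T$. Since $F(8T/k)\le8F(\eps_*^{-2})$, the near arms cost at most
\begin{equation}\label{eq:near}
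8\eps_*\EE F(\eps_*^{-2})+C\,\frac Tk\sum_{i\le k}\Delta_i .
\end{equation}

\noindent\textbf{Far arms.}
Fix $r\ge1$, write $\gamma=\gamma_r$, and suppose that $I=\{i:\gamma/2<\Delta_i\le\gamma\}$ is nonempty. These sets partition the far arms. Define
\[
m=\gamma^{-2},\quad\kappa=\max I,\quad y=\frac T{\kappa m},\quad\Lambda=\log y,\quad D=\log(e+\Lambda),\quad\delta=\frac1{8(e+\Lambda)}.
\]
We have $y>1$ because $\kappa>k$. Also, $\Lambda\le L_i+\log4$ for all $i\in I$, and $\log(1/\delta)\lesssim D$.

We use a coarse accuracy $\eps_0=\gamma/8$ and a fine accuracy $\eps_1=\delta\gamma$. Let
\[
t_0=64\,Y_{\eps_0}U(m),\qquad t_1=\delta^{-2}Y_{\eps_1}U(m).
\]
By \eqref{eq:scale}, $t_a\ge Y_{\eps_a}U(\eps_a^{-2})$ for $a\in\{0,1\}$. Since $s_l\ge m$ for $k<l\le\kappa$, we have $U(m)\ge\kappa m$. So a round $t\ge t_a$ can exist only if $Y_{\eps_a}\le y$. Lemma~\ref{lem:low} therefore gives
\begin{equation}\label{eq:low}
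\EE\#\{\eps_0\text{-low rounds }t\ge t_0\}\lesssim mD,\qquad
\EE\#\{\eps_1\text{-low rounds }t\ge t_1\}\lesssim\delta^{-2}mD .
\end{equation}
Consider a round $t$ with $A_t=i\in I$. Write $n=N_i(t)$ and $J=[\kappa]\setminus\{i\}$, so that $|J|\ge\kappa/2$. We assign the round to the first of seven cases that applies.

\medskip\noindent\emph{Case 1: $t<t_0$.}
Let $u=\min\{T,128Y_{\eps_0}km\}$. Then $F(8u/k)\le1024Y_{\eps_0}F(m)$. Hence either $t<1024Y_{\eps_0}F(m)$, or $F(8u/k)\le t\le u$. By independence, the expected total number of rounds of the first kind is $O(\EE F(m))$. By Lemma~\ref{lem:share}, the second kind contributes $O(m)$ per arm.

\medskip\noindent\emph{Case 2: $\theta_i(t)<\mu_1-\eps_0$.}
The round is $\eps_0$-low. By \eqref{eq:low}, this case contributes $O(mD)$ in total.

\medskip\noindent\emph{Case 3: $n\le64m\log(1/\delta)$ or $\hmu_{i,n}>\mu_i+\gamma/8$.}
By Lemma~\ref{lem:conc}(a), this case contributes $O(mD)$ per arm.

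\medskip\noindent\emph{Case 4: the round is $(J,m)$-lagging.}
Since $t\ge t_0\ge U(m)$, Lemma~\ref{lem:lag}(b) gives $O(m)$ per arm.

\medskip
In every remaining round we have
\begin{equation}\label{eq:remain}
n>64m\log(1/\delta)\ge m,\qquad\hmu_i(t)\le\mu_1-3\gamma/8,\qquad\theta_i(t)\ge\hmu_i(t)+\gamma/4 .
\end{equation}
On $E(J,m)$, at least $|J|/4\ge\kappa/8$ arms $j\in J$ are $m$-typical and have $N_j(t)>m$. Each of them has $\hmu_j(t)\ge\mu_1-6\gamma$, and so contributes at least $m/36$ to $\hH_i(t)$. Off this event we still have $\hH_i(t)\ge n\ge m$. Thus
\begin{equation}\label{eq:Z}
\hH_i(t)\ge\frac{\kappa m}{Z},\qquad\text{where }Z=\begin{cases}288&\text{on }E(J,m),\\288\kappa&\text{otherwise.}\end{cases}
\end{equation}
The variable $Z$ is independent of the rewards of arm $i$. By Lemma~\ref{lem:lag}(a), $\EE\log Z\lesssim1$.

\medskip\noindent\emph{Case 5: $t<t_1$.}
Since $\tau_i(t)\ge\theta_i(t)$, \eqref{eq:remain} and \eqref{eq:Z} give $n\le16m\,h(Zt_1/(\kappa m))$. Moreover,
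\[
\log\frac{Zt_1}{\kappa m}\le\log Z+2\log\frac1\delta+Y_{\eps_1}+\frac{F(m)}{\kappa m}.
\]
By \eqref{eq:h}, this case contributes $O(mD+\EE F(m)/\kappa)$ per arm. There are at most $\kappa$ arms in $I$.

\medskip\noindent\emph{Case 6: $\theta_i(t)<\mu_1-\eps_1$.}
Such a pull requires that $\tilde\theta_i(t)\ge\hmu_i(t)+\gamma/4$, and that all the other scores are below $\mu_1-\eps_1$. Under the first two conditions in \eqref{eq:remain}, the first requirement has probability at most $e^{-n\gamma^2/32}\le\delta^2$, while $\PP_t(\theta_i(t)<\mu_1-\eps_1)\ge1/2$. The scores are independent under $\PP_t$. So the conditional probability of this case is at most
\[
2\delta^2\,\ind\{t\ge t_1\}\,\PP_t(t\text{ is }\eps_1\text{-low}).
\]
By \eqref{eq:low}, it contributes $O(mD)$ per arm.

\medskip\noindent\emph{Case 7: $\theta_i(t)\ge\mu_1-\eps_1$.}
By \eqref{eq:Z},
\[
\hmu_{i,n}-\mu_i+\sqrt{h(Zy)/n}\ge\Delta_i-\eps_1\ge(1-2\delta)\Delta_i .
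\]
Condition on $Z$ and apply Lemma~\ref{lem:conc}(c). By \eqref{eq:h}, the expected number of such pulls is at most
\[
\frac{2\Lambda+256D+97\,\EE\log Z+12}{(1-2\delta)^2\Delta_i^2}\le\frac{2\Lambda+CD}{\Delta_i^2},
\]
where we used $\delta\le1/8$ and $\delta\Lambda\le1$.

\medskip\noindent\textbf{Summing the cases.}
For $i\in I$ we have $\Delta_i\le\gamma$, $\gamma m\le1/\Delta_i$ and $D\lesssim\log(e+L_i)$. So the arms of $I$ cost at most
\[
\sum_{i\in I}\frac{2L_i+C\log(e+L_i)}{\Delta_i}+C\gamma_r\EE F(\gamma_r^{-2}).
\]
Summing over $r$, adding \eqref{eq:near} and using Lemma~\ref{lem:H}(b) proves \eqref{eq:upper}. The last claim follows from $\log(e+L)\le\log(1/\eta)+\eta(e+L)$ with $\eta=\Gamma/\Phi$.
\end{proof}

\section{Conclusion and Future Work}
We identified the finite-time regret of the best adaptive policy on every Gaussian bandit instance. Its order is $\Phi$, its leading term is $\Psi$ whenever $\Phi/\Gamma\to\infty$, and one clipped Thompson sampling algorithm attains both at all horizons.

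When $\Phi/\Gamma$ stays bounded, we determine only the order of the regret. Our universal constants are very large, and the constant $256$ in \eqref{eq:tau} was chosen to shorten the proofs, so we make no claim about empirical performance. It would be interesting to obtain practical constants, and to prove a similar theorem for Bernoulli rewards uniformly up to the boundary of $[0,1]$.

\appendix
\section{Proofs of Theorems}\label{app:thm}
All instances in this appendix are Gaussian. Fix $\mu$ with $\Phi>0$. For $i\ge2$ and $\eps>0$, let $\nu(i,\eps)$ be the instance obtained by raising the mean of arm $i$ to $\mu_1+\eps$. Its nonzero gaps are $\Delta_j+\eps$ for $j\ne i$. Define
\[
\rho(\eps)=\frac{\Phi}{T\eps}+\frac k{T\eps^2},\qquad q(\eps)=\#\{j:\Delta_j\le\eps\}.
\]
Suppose that $\rho=\rho(\eps)\le1$, and write $q=q(\eps)$. Then $\eps\ge\eps_*$ and $q-k\le\eps\sum_{k<j\le q}1/\Delta_j\le\eps\Phi$. Hence
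\begin{equation}\label{eq:q}
k\le q\le T\eps^2\rho,\qquad
\sum_{j\ne i}(\Delta_j+\eps)\le2\sum_j\Delta_j+q\eps\le2T\eps(1+\eps^2)\rho .
\end{equation}
Both lower bounds rest on the next lemma.

\begin{lemma}\label{lem:lower}
For a policy and a number $M\ge1$, consider the inequality
\begin{equation}\label{eq:budget}
R_{\nu(i,\eps)}(T)\le MT\eps(1+\eps^2)\,\rho(\eps)\log(e/\rho(\eps)).
\end{equation}
(a) If it holds whenever $\rho(\eps)\le1$ and $\eps\ge\Delta_i$, then $R_\mu(T)\gtrsim M^{-4}\Phi$.

(b) If it holds whenever $\rho(\eps)\le1$, then $R_\mu(T)\ge\Psi-C\Gamma\log(eM\Phi/\Gamma)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:oracle}}
Let $\psi_j(x)=(2+\log(T\bar x^2/j))/\bar x$, where $\bar x=\max\{x,\sqrt{j/T}\}$. This function is nonincreasing in $x$ and in $j$. Put $G(\mu)=\sum_{j\ge2}\psi_j(\Delta_j)$. The first claim is that $V_T(\mu)\asymp G(\mu)+\sum_j\Delta_j$.

\medskip\noindent\textbf{Upper bound.}
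For $j>k$ we have $\psi_j(\Delta_j)=(2+L_j)/\Delta_j$. For $2\le j\le k$ we have $\psi_j(\Delta_j)\ge\psi_j(\eps_*)\ge2/\eps_*\ge T\Delta_j/k$. So \eqref{eq:upper} gives
\begin{equation}\label{eq:G}
\bar R^{\rm IOTS}_\nu(T)\lesssim G(\nu)\le G(\mu)\qquad\text{for all }\nu\succeq\mu .
\end{equation}
Also, $\psi_j(\Delta_j)+\Delta_j\ge1$, because $\bar\Delta_j\le1$ whenever $\Delta_j\le1$. Hence $V_T(\mu)\lesssim G(\mu)+\sum_j\Delta_j$.

\medskip\noindent\textbf{Lower bound.}
Write $V=V_T(\mu)$. Let $\mu'$ have gaps $\Delta_j'=2\bar\Delta_j$ for $j\ge2$, and use primes for its other quantities. Then $\mu'\succeq\mu$, $k'=1$ and $\Phi'\ge G(\mu)/2+\sum_j\Delta_j$. It suffices to prove $V\gtrsim\Phi'$, so we may assume that $V\le\Phi'$.

Choose a policy with $\bar R_\nu(T)\le V$ for all $\nu\succeq\mu$. If $\eps\ge\Delta_i'$, then $\nu'(i,\eps)\succeq\mu'\succeq\mu$. If also $\rho'(\eps)\le1$, then \eqref{eq:q} gives
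\[
R_{\nu'(i,\eps)}(T)\le\Phi'+2T\eps(1+\eps^2)\rho'(\eps)\le3T\eps(1+\eps^2)\rho'(\eps).
\]
Lemma~\ref{lem:lower}(a), applied to $\mu'$ with $M=3$, yields $\Phi'\lesssim R_{\mu'}(T)\le V+\sum_j\Delta_j'\le3V$.

Finally, \eqref{eq:G} and the lower bound show that $R^{\rm IOTS}_\mu(T)\lesssim G(\mu)+\sum_j\Delta_j\lesssim V_T(\mu)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\rho=\rho(\eps)\le1$, $q=q(\eps)$ and $\nu=\nu(i,\eps)$. In the sorted list of gaps of $\nu$, the gap $\Delta_j+\eps$ has position $j$ or $j+1$. By the monotonicity of $\psi$, the bound $q\le T\eps^2$ and the inequality $q!\ge(q/e)^q$,
\[
G(\nu)\le\sum_{j\le q}\psi_j(\eps)+\sum_{j>q}\psi_j(\Delta_j)\le\frac q\eps\Big(3+\log\frac{T\eps^2}q\Big)+2\Phi\le5T\eps\rho\log(e/\rho).
\]
The last step uses \eqref{eq:q} and the fact that $x\log(e/x)$ increases on $(0,1]$. By Theorem~\ref{thm:oracle} and \eqref{eq:q}, an $M$-adaptive policy therefore satisfies \eqref{eq:budget} with $CM$ in place of $M$. Both claims follow from Lemma~\ref{lem:lower}.\qed

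\section{Proofs of Supporting Lemmas}\label{app:lem}
Let $Q(x)=\PP(\mathcal N(0,1)\ge x)$. For $x\ge0$, we use the standard bounds
\[
e^{-x^2}\lesssim\frac{e^{-x^2/2}}{1+x}\lesssim Q(x)\le\tfrac12e^{-x^2/2}.
\]

\subsection{Proof of Lemma~\ref{lem:conc}}
(a) Apply the maximal inequality to the supermartingale $e^{\lambda S_n-n\lambda^2/2}$, with $\lambda=x/m$ and with $\lambda=x$. The third bound follows from $\sum_{n\ge1}e^{-nx^2/2}\le2/x^2$.

(b) Split $(m,2m]$ into $\lceil z^2\rceil$ equal intervals $(a,a']$. Each has $a/a'\ge1-z^{-2}$. By (a), each contributes at most $e^{-z^2a/(2a')}\le e^{1/2}e^{-z^2/2}$.

(c) Since $\sqrt{bn}\le b/(2x)+nx/2$, every counted $n$ satisfies $W_n:=nx/2-S_n\le b/(2x)$. Let $\sigma$ be the first $n$ with $W_n>b/(2x)$. Lorden's inequality \cite[Theorem 1]{Lorden} states that, for a random walk with i.i.d.\ increments of positive mean, the expected overshoot of any nonnegative level is at most $\EE[(W_1)_+^2]/\EE W_1$. Here this is at most $(1+x^2/4)/(x/2)$. Wald's identity then gives $\EE\sigma-1\le(b+4)/x^2$. By the strong Markov property and (a), the expected number of $n>\sigma$ with $W_n<W_\sigma$ is at most $8/x^2$.\qed

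\subsection{Proof of Lemma~\ref{lem:H}}
(a) Every term of $\hH_j(t)$ is at most $n$. So it suffices to show that the term of a far arm $l$ is at most $a^2s_l$. If $\Delta_l\le4a/\sqrt n$, then $n\le a^2s_l$. Otherwise, either $N_l(t)\le\sigma_l$, or $\hmu_j(t)-\hmu_l(t)\ge\Delta_l/2-\Delta_l/4$. In both cases the term is at most $s_l$.

(b) Lemma~\ref{lem:conc}(a) gives $\EE\sigma_l\le8/\Delta_l^2$, so $\EE s_l\le24/\Delta_l^2$. By Jensen's inequality,
\[
\gamma\,\EE F(\gamma^{-2})\lesssim\sum_{l>k}\frac1{\Delta_l}\min\bigg\{\frac{\Delta_l}\gamma,\sqrt{\frac\gamma{\Delta_l}}\bigg\}.
\]
For each $l$, the sum of these minima over $\gamma=\gamma_r$ is $O(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:low}}
Let $x_n=n\eps^2$, $z_n=\sqrt n(\mu_1-\hmu_{1,n})$ and $v_n=z_n-\sqrt{x_n}$. For $v\ge16$, let $f(v)\ge1$ solve $h(f(v))=v^2$. For $v<16$, let $f(v)=0$. Define
\[
Y_\eps=\max\Big\{1,\ \sup_{n\ge1}f(v_n)\,z_n^2\max\{x_n,x_n^{1/4}\}\Big\}.
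\]

\noindent\textbf{The threshold is high enough.}
Suppose that $t\ge Y_\eps U(\eps^{-2})$ and $N_1(t)=n$. We claim that $\tau_1(t)\ge\mu_1-\eps$, which means $\sqrt{h(t/\hH_1(t))}\ge v_n$. This is clear if $v_n<16$. Otherwise, Lemma~\ref{lem:H}(a) and \eqref{eq:scale} give
\[
\hH_1(t)\le z_n^2\max\{x_n,x_n^{1/4}\}U(\eps^{-2})\le t/f(v_n),
\]
and the claim follows.

\medskip\noindent\textbf{The mean of $Y_\eps$.}
For $v\ge16$ we have $v^2=h(f(v))\le258(e+\log f(v))$. Therefore $f(v)=e^{v^2/2}(e+\log f(v))^{-128}\lesssim e^{v^2/2}v^{-8}$. Let $\varphi(v)=e^{v^2/2}v^{-6}\ind\{v\ge16\}$, which is nondecreasing. When $v_n\ge16$ we have $z_n\le v_n(1+\sqrt{x_n})$, so
\[
Y_\eps\lesssim1+\sup_nx_n^{1/4}(1+x_n)^2\varphi(v_n).
\]
Consider the block of indices with $x_n\in(x,2x]$. By Lemma~\ref{lem:conc}(b), for $v\ge16$ the probability that some $v_n$ in the block reaches $v$ is at most
\[
4(v+\sqrt x)^2e^{-(v+\sqrt x)^2/2}\lesssim v^2e^{-v^2/2}(1+x)e^{-x/2}.
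\]
We have $\varphi'(v)\le v^{-5}e^{v^2/2}$ for $v>16$. Integrating the tail bound shows that the maximum of $\varphi(v_n)$ over the block has mean $O((1+x)e^{-x/2})$. Summing over $x=2^p$ with $p\in\mathbb Z$ gives
\[
\EE Y_\eps\lesssim1+\sum_xx^{1/4}(1+x)^3e^{-x/2}\lesssim1 .
\]

\noindent\textbf{Counting low rounds.}
Suppose that $\tau_1(t)\ge\mu_1-\eps$ and $N_1(t)=n$. Then $\PP_t(\theta_1(t)\ge\mu_1-\eps)=Q(v_n)$. As in \cite{AG}, independence of the scores gives
\[
\PP_t(t\text{ is }\eps\text{-low})\le g(v_n)\,\PP_t(A_t=1),\qquad\text{where }g(v)=\frac1{Q(v)}-1 .
\]
On $\{Y_\eps\le y\}$ we have $v_n\le B_n:=\sqrt{h(yx_n^{-1/4})}$ for every $n$. So the expectation in the lemma is at most $\sum_n\EE[g(v_n)\ind\{v_n\le B_n\}]$.

For all $v\le B_n$,
\begin{equation}\label{eq:mix}
g(v)\lesssim\int_1^{B_n+2}\lambda e^{\lambda v-\lambda^2/2}\,d\lambda .
\end{equation}
For $v\ge0$, this follows from $g(v)\lesssim(1+v)e^{v^2/2}$ by integrating over $[v+1,v+2]$. For $v<0$, it follows from $g(v)\le e^{-v^2/2}\le e^{2+2v}$ by integrating over $[1,2]$.

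The subGaussian property gives $\EE e^{\lambda v_n-\lambda^2/2}\le e^{-\lambda\sqrt{x_n}}$. By \eqref{eq:mix}, it remains to bound
\[
\sum_{n\ge1}\int_1^{B_n+2}\lambda e^{-\lambda\sqrt{x_n}}\,d\lambda .
\]
If $x_n\le1/y$, then the integral is at most $(B_n+2)^2\lesssim1+\log(1/x_n)$. These terms sum to $O(\eps^{-2})$. If $x_n>1/y$, then $B_n\le B:=\sqrt{h(y^2)}$. Since $\sum_{n\ge1}e^{-\lambda\sqrt{x_n}}\le2/(\eps\lambda)^2$, these terms sum to at most $2\eps^{-2}\log(B+2)\lesssim\eps^{-2}\log(e+\log y)$.\qed

\subsection{Proof of Lemma~\ref{lem:lag}}
(a) Apply Lemma~\ref{lem:conc}(a) to the range $n\ge m$, and to each range $m2^{-p-1}<n\le m2^{-p}$ with $p\ge0$. An arm fails to be $m$-typical with probability at most
\[
e^{-25/2}+\sum_{p\ge0}\exp\Big(-\tfrac14\big(5+\tfrac13\sqrt{p\log2}\big)^2\Big)\le e^{-25/2}+\frac{e^{-25/4}}{1-2^{-1/36}}<\frac18 .
\]
The arms are independent, so Hoeffding's inequality proves (a).

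\medskip
(b) By Lemma~\ref{lem:conc}(a), the expected number of pulls with $N_i(t)<256m$ or $\hmu_i(t)>\mu_i+1/\sqrt m$ is at most $258m$. This also holds conditionally on the rewards of arm $1$, because $i\ne1$.

Fix a round $t\ge U(m)/17$ in which neither condition holds, and drop $t$ from the notation. Let $j\in J$ be $m$-typical with $N_j\le m$. We will prove that
\begin{equation}\label{eq:pair}
\PP_t(A_t=i)\lesssim\sqrt{m/N_j}\;\PP_t(A_t=j).
\end{equation}
Put $s=\sqrt{\log(m/N_j)}$, $d=9+s/3$ and $b_l=\sqrt{h(t/\hH_l)}$. Our assumptions give
\[
\hmu_j\ge\mu_1-\frac{8+s/3}{\sqrt{N_j}},\qquad\hmu_i-\hmu_j\le\frac d{\sqrt{N_j}},\qquad N_i\ge256N_j .
\]

\noindent\textbf{Step 1: $\tau_j>\tau_i$.}
By Lemma~\ref{lem:H}(a) and \eqref{eq:scale}, $\hH_j\le17t(8+s/3)^2e^{-s^2/4}$. Hence
\[
b_j^2\ge256+\frac{s^2}2-2\log17-4\log8-\frac s6\ge240+\frac{4s^2}9 .
\]
The Cauchy--Schwarz inequality gives $d^2\le(81/240+1/4)b_j^2$, so $d\le0.8\,b_j$.

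The $l$-th term of $\hH_j$ is $w^{-2}$, where $w=\max\{N_j^{-1/2},N_l^{-1/2},\hmu_j-\hmu_l\}$. The corresponding maximum for arm $i$ is at most $(1+d)w$. Thus $\hH_j\le(1+d)^2\hH_i$. By \eqref{eq:h} and $d\ge9$,
\[
b_i^2\le b_j^2+194\log(1+d)\le b_j^2+6d^2\le9b_j^2 .
\]
It follows that $\sqrt{N_j}\,(\tau_j-\tau_i)\ge b_j-d-b_i/16\ge(1/5-3/16)b_j>0$.

\medskip\noindent\textbf{Step 2: comparing the probabilities.}
Condition also on $W=\max_{l\ne i,j}\theta_l$, with $W=-\infty$ if $K=2$. If $W>\tau_i$, then arm $i$ is not played. Otherwise, let $x=\sqrt{N_i}\,(W-\hmu_i)_+$. Arm $i$ is played with probability at most $e^{-x^2/2}$.

By Step 1, $\tau_j>\max\{W,\hmu_i\}$. So arm $j$ is played whenever $\tilde\theta_i\le\hmu_i$ and $\tilde\theta_j>\max\{W,\hmu_i\}$. This has probability at least
\[
\tfrac12Q(d+x/2)\gtrsim e^{-2d^2}e^{-x^2/2}.
\]
Since $e^{2d^2}\lesssim e^{4s^2/9}\le\sqrt{m/N_j}$, we obtain \eqref{eq:pair}.

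\medskip\noindent\textbf{Step 3: averaging.}
In a lagging round, \eqref{eq:pair} holds for at least $|J|/4$ arms $j\in J$. Therefore
\[
\PP_t(A_t=i)\lesssim\frac1{|J|}\sum_{j\in J}\ind\{N_j(t)\le m\}\sqrt{m/N_j(t)}\;\PP_t(A_t=j).
\]
Sum over $t$ and take expectations conditionally on all reward sequences. The right side sums to at most $\sum_{1\le n\le m}\sqrt{m/n}\le2m$.\qed

\subsection{Proof of Lemma~\ref{lem:share}}
The claim is trivial if $k=1$. Otherwise, condition on the rewards of arm $1$ and let $J=\{2,\dots,k\}$, so that $|J|\ge k/2$. Fix $u'=2^{-p}u$ with $p\ge0$, and put $m=8u'/k$. Since $u'\le T$, every gap in $J$ is at most $\eps_*\le3/\sqrt m$.

Let $t\in(u'/2,u']$ satisfy $t\ge F(8u/k)$. Then $U(m)=8u'+F(m)\le17t$. Also, at most $t/m\le k/8\le|J|/4$ arms have more than $m$ pulls. So on $E(J,m)$ the round is $(J,m)$-lagging.

The event $E(J,m)$ is independent of arm $1$. By Lemma~\ref{lem:lag}, the expected number of pulls of arm $i$ in these rounds is at most $Cm+u'e^{-k/8}\lesssim u'/k$. Summing over $p$ completes the proof.\qed

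\subsection{Proof of Lemma~\ref{lem:lower}}
Let $x_i\ge1$ be the expected number of pulls of arm $i$ under $\mu$. Define
\[
\lambda_i=\min\{L_i,\log^+(T\Delta_i/\Phi)\}\quad(i>k),\qquad\lambda_i=0\quad(i\le k),\qquad\Psi_0=\sum_{i>k}\frac{2\lambda_i}{\Delta_i}\le\Phi .
\]
We use repeatedly that $\log(1+a)\le\eta a+\log(1/\eta)$ for $a\ge0$ and $\eta\in(0,1]$.

\medskip\noindent\textbf{Step 1: change of measure.}
Let $\nu=\nu(i,\eps)$, and let $\mathcal A$ be the event that arm $i$ is pulled more than $T/2$ times. The KL divergence from the law of the history under $\mu$ to its law under $\nu$ is $x_i(\Delta_i+\eps)^2/2$. The Bretagnolle--Huber inequality states that $\PP_\mu(\mathcal A)+\PP_\nu(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}}$; see \cite[Lemma 15.1 and Theorem 14.2]{LS} for both facts. By Markov's inequality,
\[
e^{-x_i(\Delta_i+\eps)^2/2}\le\frac{4x_i}T+\frac{4R_\nu(T)}{T\eps}.
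\]
Suppose that $\rho=\rho(\eps)\le1$ and that \eqref{eq:budget} holds. If $x_i\le2\eps^{-2}\log(e/\rho)$, then the right side is at most $12M(1+\eps^2)\rho\log(e/\rho)$. Writing $\chi(a)=a-\log(1+a)$, which increases on $[0,\infty)$, we obtain
\begin{equation}\label{eq:BH}
\tfrac12x_i(\Delta_i+\eps)^2\ge\chi(\log(1/\rho))-\log(12M)-\eps^2 .
\end{equation}
If $x_i>2\eps^{-2}\log(e/\rho)$, then \eqref{eq:BH} is immediate.

\medskip\noindent\textbf{Step 2: $\Psi_0$ is close to $\Psi$.}
We show that for every $\eta\in(0,1]$,
\begin{equation}\label{eq:ent}
\Psi\le\Psi_0+26\eta\Phi+6\Gamma\log(1/\eta).
\end{equation}
For $p\in\mathbb Z$, let $a_p=2^p\Phi/T$ and $z_p=\max\{1,2^p\}(1+p_+)^2/\eta$. Since $\sum_{i\ge1}\log^+(b/i)\le b$ for all $b>0$,
\[
\sum_p\ \sum_{i>k:\,a_p<\Delta_i\le2a_p}\frac{(L_i-\log z_p)_+}{\Delta_i}\le\sum_p\frac1{a_p}\cdot\frac{4Ta_p^2}{z_p}=4\eta\Phi\Big(1+\frac{\pi^2}6\Big)\le11\eta\Phi .
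\]
For a far arm with $a_p<\Delta_i\le2a_p$, either $\lambda_i=L_i$ or $\lambda_i\ge p_+\log2$. In both cases,
\[
\min\{L_i,\log z_p\}\le\lambda_i+2\log(1+2\lambda_i)+\log(1/\eta)\le(1+4\eta)\lambda_i+3\log(1/\eta).
\]
Combining the last two displays gives \eqref{eq:ent}.

\medskip\noindent\textbf{Step 3: proof of (a).}
Let $w_i=\max\{\Delta_i,\eps_*,\Phi/T\}$ and $B=2e^4(12M)^2$. For arm $i$, take $\eps=Bw_i$. Then $\eps\ge\Delta_i$ and $\rho(\eps)\le2e^{-\lambda_i}/B$. Use $\chi(a)\ge a/2-1$ and $\eps^2\le x_i\eps^2$ in \eqref{eq:BH} to get $3x_i\eps^2\ge1+\lambda_i/2$. Hence
\[
R_\mu(T)\gtrsim M^{-4}S,\qquad\text{where }S=\sum_i\frac{(1+\lambda_i)\Delta_i}{w_i^2}.
\]
Also $R_\mu(T)\ge\sum_i\Delta_i$. So it remains to show that $\Phi\lesssim S+\sum_i\Delta_i$.

If $\lambda_i>0$, then $w_i=\Delta_i$. Therefore $\Psi_0\le2S$, and \eqref{eq:ent} with $\eta=1/52$ gives $\Phi\le4S+50\Gamma$. Next, write
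\[
\Gamma=\sum_i\Delta_i+\sum_i\frac{\Delta_i}{\max\{\Delta_i,\eps_*\}^2},
\]
and split the last sum at $a=\Phi/(300T)$. The near arms with $\Delta_i\le a$ contribute at most $Ta$. The far arms with $\Delta_i\le a$ satisfy $i<T\Delta_i^2\le Ta^2$, so they contribute at most $\sum_{i\le Ta^2}\sqrt{T/i}\le2Ta$. All other arms have $w_i\le300\max\{\Delta_i,\eps_*\}$. Thus
\[
\Gamma\le\sum_i\Delta_i+\frac\Phi{100}+300^2S .
\]
Substituting this into $\Phi\le4S+50\Gamma$ proves (a).

\medskip\noindent\textbf{Step 4: proof of (b).}
Let $\delta=\Gamma/\Phi\in(0,1]$. For a far arm $i$, take $\eps=\delta\Delta_i$. If $\lambda_i\ge\log(2/\delta^2)$, then $\rho(\eps)\le2\delta^{-2}e^{-\lambda_i}\le1$. Since $\chi(a)\ge(1-\delta)a-\log(1/\delta)$, inequality \eqref{eq:BH} gives
\[
\tfrac12(1+\delta)^2x_i\Delta_i^2\ge(1-\delta)\lambda_i-\log(24M/\delta^3)-\Delta_i^2 .
\]
If $\lambda_i<\log(2/\delta^2)$, this still holds, because the right side is negative. Divide by $(1+\delta)^2\Delta_i/2$, sum over the far arms, and use $(1-\delta)/(1+\delta)^2\ge1-3\delta$. This yields
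\[
R_\mu(T)\ge\Psi_0-3\delta\Phi-2\Gamma\log(24M/\delta^3)-2\Gamma .
\]
Applying \eqref{eq:ent} with $\eta=\delta$ completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem{AG} S.~Agrawal and N.~Goyal. Near-optimal regret bounds for Thompson sampling. \emph{Journal of the ACM}, 2017.
\bibitem{AKL} P.~M. Aronow, N.~Kallus and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem{AB} J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem{AO} P.~Auer and R.~Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 2010.
\bibitem{GHMS} A.~Garivier, H.~Hadiji, P.~M\'enard and G.~Stoltz. KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{JMLR}, 2022.
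\bibitem{GMS} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 2019.
\bibitem{Ji} K.~Ji, Q.~Di, Q.~Zhao, H.~Zhao and Q.~Gu. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.
\bibitem{MOTS} T.~Jin, P.~Xu, J.~Shi, X.~Xiao and Q.~Gu. MOTS: Minimax optimal Thompson sampling. \emph{ICML}, 2021. arXiv:2003.01803.
\bibitem{ExpTS} T.~Jin, P.~Xu, X.~Xiao and A.~Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. \emph{NeurIPS}, 2022.
\bibitem{epsTS} T.~Jin, X.~Yang, X.~Xiao and P.~Xu. Thompson sampling with less exploration is fast and optimal. \emph{ICML}, 2023.
\bibitem{KKM} N.~Korda, E.~Kaufmann and R.~Munos. Thompson sampling for 1-dimensional exponential family bandits. \emph{NeurIPS}, 2013.
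\bibitem{Lai} T.~L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 1987.
\bibitem{LR} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 1985.
\bibitem{L15} T.~Lattimore. Optimally confident UCB: Improved regret for finite-armed bandits. arXiv:1507.07880, 2015.
\bibitem{L16} T.~Lattimore. Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661, 2016.
\bibitem{L18} T.~Lattimore. Refining the confidence level for optimistic bandit strategies. \emph{JMLR}, 2018.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{Lorden} G.~Lorden. On excess over the boundary. \emph{Annals of Mathematical Statistics}, 1970.
\bibitem{MG} P.~M\'enard and A.~Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. \emph{ALT}, 2017.
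\bibitem{SV} M.~Sellke and G.~Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
\bibitem{Th} W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 1933.
\bibitem{YZZ} J.~Yao, J.~Zhao and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\end{thebibliography}
\end{document}
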